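\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\tG}{\widetilde\Gamma}

\begin{document}
\title{\bf Square-Summable Radii Do Not Stabilize the Perturbed DCA: Counterexamples and Sharp Thresholds for Regular Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perturbed difference-of-convex algorithm (perturbed DCA) of [Z. Feng and Y. Yuan, arXiv:2601.02084] takes each step from a random point at distance $\alpha_k$ from the current iterate. Its analysis asserts that, for objectives with bounded level sets, $\sum_k\alpha_k^2<\infty$ gives bounded iterates and d-stationarity of all cluster points that satisfy a local condition. We show that both assertions are false, already when the subtracted function is the maximum of two convex quadratics. We then determine the exact worst-case conditions among square-summable radii that are nonincreasing and satisfy $\alpha_k=O(\alpha_{2k})$. Boundedness is guaranteed if and only if $\sum_kk^2\alpha_k^2<\infty$, and the stationarity assertion holds if and only if $\sum_k\alpha_k<\infty$. For $\alpha_k=(k+1)^{-\gamma}$, the threshold $\gamma>1/2$ thus becomes $\gamma>3/2$ and $\gamma>1$, respectively. The counterexamples depend on the radii, and the algorithm fails on them with probability arbitrarily close to one. For semialgebraic data we prove that the stationarity assertion survives. However, on one explicit semialgebraic problem, all square-summable but nonsummable radii $\alpha_k\le1/4$ almost surely drive the iterates around a circle of minimizers forever.
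\end{abstract}

\section{Introduction}
We study a randomized method for the difference-of-convex (DC) program
\begin{equation}\label{eq:dc}
\min_{x\in\mb R^n}~\zeta(x):=\phi(x)-\psi(x),\qquad \psi(x):=\max_{i\in\mc I}\psi_i(x).
\end{equation}
Here $\phi:\mb R^n\to(-\infty,+\infty]$ is proper, closed and convex, and the finitely many pieces $\psi_i$ are convex and $C^1$. For a fixed $\sigma>0$, write
\[
T(z,g):=\argmin_{x\in\mb R^n}\Big\{\phi(x)-\langle g,x-z\rangle+\frac\sigma2\|x-z\|^2\Big\}.
\]
This is a proximal mapping evaluated at $z+g/\sigma$, so $T$ is continuous.

The classical DCA \cite{tao} finds critical points of \eqref{eq:dc}. Pang, Razaviyayn and Alvarado \cite{pang} obtained the stronger property of d-stationarity by examining all nearly active pieces. Randomized methods with this guarantee, such as \cite{pang,lethi,niu,gh}, use enlarged active sets or compare objective values. Feng and Yuan \cite{fy} proposed Algorithm~\ref{alg:pdca}, which does neither and solves one subproblem per iteration.

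\begin{algorithm}[htbp]
\caption{Perturbed DCA \cite[Alg.~3]{fy}}\label{alg:pdca}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\phi$, $\sigma>0$, radii $\alpha_k>0$.
\FOR{$k=0,1,\ldots$}
\STATE Draw $\xi^k$ uniformly from $\mb S^{n-1}$, independently of the past, and put $\hat x^k=x^k+\alpha_k\xi^k$.
\STATE Take any piece $i_k$ active at $\hat x^k$, and put $g^k=\nabla\psi_{i_k}(\hat x^k)$ and $x^{k+1}=T(\hat x^k,g^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:pdca} is not a descent method. Its analysis rests on the principle that a centered perturbation of size $\alpha_k$ costs only $O(\alpha_k^2)$ in expectation. Under $\sum_k\alpha_k^2<\infty$, \cite[Lem.~1]{fy} states that the iterates are bounded almost surely. Building on it, \cite[Thm.~1]{fy} states that almost surely every \emph{admissible} cluster point is d-stationary. Admissibility is recalled in Definition~\ref{def:adm}; it holds in particular whenever only one piece is active.

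We show that the principle fails at kinks of $\psi$, and that both statements fail with it. A kink converts a tiny perturbation into a coin toss between two descent steps, and random switching between two descent steps can move steadily uphill. Our contributions are as follows. The radii are deterministic and square summable throughout, and we call them \emph{regular} if they are nonincreasing and $\sup_k\alpha_k/\alpha_{2k}<\infty$.
\begin{itemize}
\item \textbf{Boundedness.} Let $S_k:=\sum_{l<k}(l+1)^2\alpha_l^2$. Under the standing assumptions of \cite{fy}, every run satisfies $\zeta(x^k)=O(1+S_k)$ (Theorem~\ref{thm:upper}). For all regular radii with $S_k\to\infty$, a planar instance attains this rate with probability as close to one as desired, and its iterates then tend to infinity (Theorem~\ref{thm:escape}).
\item \textbf{Stationarity.} The conclusion of \cite[Thm.~1]{fy} holds if $\sum_k\alpha_k<\infty$, and also if the data are semialgebraic (Theorem~\ref{thm:stat}). For all regular nonsummable radii it fails on an instance with bounded domain in $\mb R^9$. With probability as close to one as desired, there is a cluster point that has one active piece and is not even critical (Theorem~\ref{thm:cycle}).
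\item \textbf{The entire sequence.} Feng and Yuan ask whether the entire sequence converges under practical assumptions \cite[Sec.~6]{fy}. For Algorithm~\ref{alg:pdca}, semialgebraicity is not enough. We give an explicit instance in $\mb R^4$ on which, for radii at most $1/4$, the iterates converge almost surely if $\sum_k\alpha_k<\infty$ and almost never otherwise (Theorem~\ref{thm:rot}).
\end{itemize}
The hybrid method of \cite[Sec.~4]{fy} enforces descent. Its analysis does not use \cite[Lem.~1]{fy}, and our examples do not affect it.

Several ideas come from earlier work. Uphill transport by switching between potentials is the Brownian ratchet of statistical physics \cite{reimann}. Theorem~\ref{thm:cycle} uses Whitney's discovery that a function can increase along a curve of critical points \cite{whitney}, with a snowflake curve in the spirit of Assouad \cite{assouad}. R\'ios-Zertuche \cite{rios} used Whitney's phenomenon to produce noncritical cluster points for the subgradient method with vanishing steps; see also \cite{dd}. Kong \cite{kong} gave a semialgebraic mini-batch example with nonconvergent iterates, whose steps are not square summable. Noise-induced motion along a manifold of minimizers is known for smooth losses \cite{lwa}. There the drift is quadratic in the noise, whereas in Theorem~\ref{thm:rot} it is linear. On the positive side, summable errors are a standard hypothesis for inexact DCA \cite{isdca}, and the Sard-type argument in Theorem~\ref{thm:stat} is standard in stochastic approximation \cite{ddkl}. To our knowledge, the three examples and the criterion $\sum_kk^2\alpha_k^2<\infty$ are new.

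Section~\ref{sec:pre} fixes the assumptions and locates the gap in \cite{fy}. Section~\ref{sec:ratchet} develops the ratchet. Sections~\ref{sec:bdd}, \ref{sec:stat} and \ref{sec:rot} treat the three questions above, and Section~\ref{sec:con} concludes.

\paragraph{Notations} The set of active pieces is $\mc M(x):=\{i\in\mc I\mid\psi_i(x)=\psi(x)\}$. The $\sigma$-algebra $\mc F_k$ records all choices made before iteration $k$. We identify $\mb C$ with $\mb R^2$ and the signs $\pm$ with $\pm1$. We write $a_j\asymp b_j$ if $a_j/b_j$ stays between two positive constants. References to \cite{fy} are to the version of 31 July 2026.

\section{Preliminaries and a Motivating Example}\label{sec:pre}
A point $x\in\dom\phi$ is \emph{critical} if $\partial\phi(x)\cap\partial\psi(x)\ne\emptyset$, and \emph{d-stationary} if $\zeta'(x;d)\ge0$ for all $d$. By \cite[Prop.~5]{pang}, $x$ is d-stationary if and only if $T(x,\nabla\psi_i(x))=x$ for every $i\in\mc M(x)$. The two notions coincide when $\mc M(x)$ is a singleton.

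The next three assumptions are those of \cite{fy}, with the radii fixed in advance. They are in force throughout.

\begin{assumption}\label{ass:level}
Every level set $\{x\mid\zeta(x)\le c\}$ is bounded.
\end{assumption}
\begin{assumption}\label{ass:smooth}
Every $\nabla\psi_i$ is $L$-Lipschitz on $\mb R^n$.
\end{assumption}
\begin{assumption}\label{ass:radii}
The radii are deterministic and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

Since $\zeta$ is lower semicontinuous, Assumption~\ref{ass:level} implies that it is bounded below. The remaining hypotheses of \cite[Thm.~1]{fy} concern the cluster point.

\begin{definition}[Admissible cluster point]\label{def:adm}
For $i,j\in\mc M(x^*)$, let $a_{ij}:=\nabla\psi_i(x^*)-\nabla\psi_j(x^*)$, and put
\[
\beta_i:=\max_{\|\xi\|=1}\min_{j\ne i}\langle a_{ij},\xi\rangle,\qquad D_i:=\max_{j\ne i}\|a_{ij}\|.
\]
A cluster point $x^*$ is \emph{admissible} if $\mc M(x^*)$ is a singleton, or if all $\beta_i>0$ and $\liminf_k\|x^k-x^*\|/\alpha_k<\min_i\beta_i/D_i$.
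\end{definition}

A \emph{two-piece instance} is a problem \eqref{eq:dc} satisfying Assumption~\ref{ass:level}, together with a starting point, in which $\psi$ is the maximum of two convex quadratics. We require that their gradients differ at every point of the closure of $\dom\phi$ where both are active. Such an instance satisfies Assumption~\ref{ass:smooth}, and also \cite[Assumption~4]{fy}, which is the condition $\beta_i>0$.

\begin{example}[The selected piece is correlated with the perturbation]
Inequality (13) in the proof of \cite[Lem.~1]{fy} uses
$\mb E[\langle\nabla\psi_{i_k}(x^k),\hat x^k-x^k\rangle\mid\mc F_k]=0$.
This treats $i_k$ as fixed, although it depends on $\xi^k$. For $\psi(x)=\max\{x_1,-x_1\}$ and $x^k=0$, the expectation equals $\alpha_k\mb E|\xi^k_1|$, which is of first order in $\alpha_k$.
\end{example}

The following first-order estimate holds for every realization of the directions.

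\begin{lemma}[One-step estimate]\label{lem:step}
There is a constant $C_0$ such that every run satisfies
\[
\zeta(x^{k+1})+\frac\sigma2\|x^{k+1}-x^k\|^2\le\zeta(x^k)+C_0\alpha_k(1+\|x^k\|)\qquad\forall k\ge0.
\]
\end{lemma}
\begin{proof}
Strong convexity of the subproblem gives
\[
\phi(x^{k+1})-\langle g^k,x^{k+1}-x^k\rangle+\frac\sigma2\|x^{k+1}-x^k\|^2\le\phi(x^k)+\frac\sigma2\alpha_k^2.
\]
For $j\in\mc M(x^k)$, two uses of the subgradient inequality give
\[
\psi(x^{k+1})\ge\psi(x^k)+\langle\nabla\psi_j(x^k),\hat x^k-x^k\rangle+\langle g^k,x^{k+1}-\hat x^k\rangle.
\]
Subtracting leaves the error $\langle g^k-\nabla\psi_j(x^k),\hat x^k-x^k\rangle+\frac\sigma2\alpha_k^2$. The radii are bounded, so both gradients are $O(1+\|x^k\|)$ by Assumption~\ref{ass:smooth}.
\end{proof}

For regular radii, $1/\alpha_j$ grows at most polynomially, and $\alpha_{K(j+1)}\asymp\alpha_j$ for each fixed integer $K\ge1$. We also need a slowly varying equivalent sequence.

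\begin{lemma}[Smoothing the radii]\label{lem:smooth}
For regular radii and any $\epsilon>0$, there is a nonincreasing sequence $a_j\asymp\alpha_j$ with $a_0\le\epsilon$ and $a_j\le(1+\epsilon)a_{j+1}$ for all $j$.
\end{lemma}
\begin{proof}
The means $\mu_j:=\frac1{j+1}\sum_{i\le j}1/\alpha_i$ are nondecreasing and lie between $1/(2\alpha_{\lfloor j/2\rfloor})$ and $1/\alpha_j$. Hence $\mu_j\asymp1/\alpha_j$ and $\mu_{j+1}-\mu_j\le1/((j+2)\alpha_{j+1})=o(\mu_j)$. Take $a_j:=1/(A+\mu_j)$ with $A$ large.
\end{proof}

\section{A Ratchet for the Perturbed DCA}\label{sec:ratchet}
We first construct instances on which the iterates stay exactly on a prescribed set of sites. The function $\phi$ is obtained by convex interpolation, a familiar device in worst-case analysis \cite{thg}.

Put $M:=100\sigma$ and $\theta:=0.99$, so that $M\theta=M-\sigma$. The data are a set $Z\subset\mb R^n$ of \emph{sites}, a polynomial $q$ of degree at most two whose Hessian $B$ has $\|B\|\le\theta$, and functions $f_\pm:Z\to\mb R$ that are bounded below and satisfy $f_--f_+=2q$ on $Z$. Define
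\begin{equation}\label{eq:instance}
\psi_\pm(x):=M\Big(\frac\theta2\|x\|^2\pm q(x)\Big),\qquad \Phi:=\psi_++Mf_+=\psi_-+Mf_-\quad\text{on }Z.
\end{equation}
Let $\phi$ be the supremum of all affine functions that do not exceed $\Phi$ on $Z$. Averaging the two formulas shows that $\Phi$ is bounded below. Thus $\phi$ is proper, closed and convex, and $\dom\phi$ lies between $Z$ and its closed convex hull. For a sign $s$, a point $a\in\mb R^n$ and sites $z,b$, put
\[
\|d\|_s^2:=\langle(I+sB)d,d\rangle,\quad Q_s(a,z):=f_s(z)+\tfrac12\|z-a\|_s^2,\quad \sep(b):=\dist(b,Z\setminus\{b\}).
\]

\begin{lemma}[Exact transitions]\label{lem:real}
Suppose that $a\in\mb R^n$, $b\in Z$ and a sign $s$ satisfy
\begin{equation}\label{eq:margin}
Q_s(a,z)\ge Q_s(a,b)+\tfrac1{100}\|z-b\|^2\qquad\forall z\in Z.
\end{equation}
Then $T(\hat x,\nabla\psi_s(\hat x))=b$ whenever $\|\hat x-a\|\le\sep(b)/400$. Moreover, $\zeta(b)=M\min\{f_+(b),f_-(b)\}$.
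\end{lemma}
\begin{proof}
Let $v:=\nabla\psi_s(\hat x)-\sigma(b-\hat x)$. The Hessian of $\psi_s$ is $M(I+sB)-\sigma I$, and $\|I+sB\|\le2$. Hence, for $z\in Z$,
\begin{align*}
\Phi(z)-\Phi(b)-\langle v,z-b\rangle&=M\big[Q_s(\hat x,z)-Q_s(\hat x,b)\big]-\tfrac\sigma2\|z-b\|^2\\
&\ge M\big[\tfrac1{100}\|z-b\|^2-2\|\hat x-a\|\|z-b\|\big]-\tfrac\sigma2\|z-b\|^2\ge0.
\end{align*}
Therefore $\phi(b)=\Phi(b)$ and $v\in\partial\phi(b)$. The latter is the optimality condition of the subproblem at $b$.
\end{proof}

The ratchet is the following pattern of period four. It consists of two potentials $p_\pm$ and two maps $N_\pm$ on the indices $j\ge0$.
\begin{center}
\begin{tabular}{c|cccc}
\toprule
$j\bmod4$&0&1&2&3\\\midrule
$p_+(j)$&0&2&2&1\\
$p_-(j)$&2&1&0&2\\
$N_+(j)$&$j$&$j-1$&$j+1$&$j+1$\\
$N_-(j)$&$j+1$&$j+1$&$j$&$j-1$\\\bottomrule
\end{tabular}
\end{center}
Two properties can be read off the table.
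\begin{itemize}
\item[(P1)] Among $i\in\{j-1,j,j+1\}$, the quantity $p_s(i)+\frac12(i-j)^2$ is smallest at $i=N_s(j)$. The minimum is at most $3/2$, and the other values exceed it by at least $1/2$.
\item[(P2)] One sign, denoted by $s^*(j)$, sends $j$ to $j+1$. The other sends $j$ to $2\lfloor j/2\rfloor$. In particular, neither decreases $\lfloor j/2\rfloor$.
\end{itemize}
The slack in (P1) lets us bend the line of indices, vary its scale, and tilt it uphill.

\begin{lemma}[Margin of the ratchet]\label{lem:ratchet}
Let $w_j$ be points of a normed space and let $\ell_j>0$, with
\begin{equation}\label{eq:track}
\ell_i^2,\ \|w_i-w_j\|^2\in[0.99\,\ell_j^2,\,1.01\,\ell_j^2]\qquad\text{whenever }|i-j|=1.
\end{equation}
Put $R_s(j,i):=\ell_i^2p_s(i)+\frac12\|w_i-w_j\|^2$ and $N:=N_s(j)$. Let $\rho\ge0$, and suppose that $|i-j|\le1$ or $\|w_i-w_j\|^2+\rho^2\ge3.5\,\ell_j^2$. Then
\[
R_s(j,i)+\tfrac12\rho^2-R_s(j,N)\ge\tfrac1{50}\big(\|w_i-w_N\|^2+\rho^2\big).
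\]
\end{lemma}
\begin{proof}
The case $i=N$ is trivial. If $|i-j|\le1$ and $i\ne N$, then (P1) gives $R_s(j,i)-R_s(j,N)\ge(0.495-0.03)\ell_j^2$, while $\|w_i-w_N\|^2\le4.04\,\ell_j^2$. Otherwise, let $\Delta:=\|w_i-w_j\|^2+\rho^2\ge3.5\,\ell_j^2$. The left side is at least $\Delta/2-1.515\,\ell_j^2\ge0.06\Delta$. The right side is at most $(2\Delta+2.02\,\ell_j^2)/50\le0.06\Delta$.
\end{proof}

The radii shrink with time, so the forward sign remains available only if the iterate does not fall far behind. The next lemma shows that it keeps pace.

\begin{lemma}[Linear progress]\label{lem:progress}
For $n\ge2$, $D\ge0$ and $\delta\in(0,1)$, there is a positive integer $K=K(n,D,\delta)$ with the following property. Let $\nu\in\mb S^{n-1}$, and let $J_k$ be $\mc F_k$-measurable with $J_0=0$ and $J_{k+1}\in\{N_+(J_k),N_-(J_k)\}$. Suppose that some iterations are called \emph{idle}, and that for every $k$:
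\begin{itemize}
\item[(i)] at most $D(J_k+1)$ of the iterations $0,\ldots,k-1$ are idle;
\item[(ii)] if iteration $k$ is not idle, $k\le K(J_k+1)$ and $s^*(J_k)\langle\nu,\xi^k\rangle>1/2$, then $J_{k+1}=J_k+1$.
\end{itemize}
Then, with probability at least $1-\delta$, we have $k\le K(J_k+1)$ for all $k$.
\end{lemma}
\begin{proof}
Let $A_k:=\{s^*(J_k)\langle\nu,\xi^k\rangle>1/2\}$. By symmetry, $\mb P(A_k\mid\mc F_k)$ is a positive constant depending only on $n$. So the $A_k$ are independent and equally likely. Let $W_k$ count the pairs $(2l,2l+1)$ with $2l+1<k$ for which $A_{2l}$ and $A_{2l+1}$ both occur. By the strong law of large numbers, there is $C=C(n,\delta)$ such that, with probability at least $1-\delta$, $k\le C(W_k+1)$ for all $k$.

Take $K\ge C(D+1)$ and argue by induction on this event. Suppose that the claim holds at all times before $k$. Each pair counted by $W_k$ then contains an idle iteration or raises $\lfloor J/2\rfloor$ by one. By (P2) and (i), $W_k\le J_k/2+D(J_k+1)$. Hence $k\le C(D+1)(J_k+1)$.
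\end{proof}

\section{Boundedness of the Iterates}\label{sec:bdd}
Recall that $S_k=\sum_{l<k}(l+1)^2\alpha_l^2$. The weights arise from the factor $\|x^k\|$ in Lemma~\ref{lem:step}: far from the origin, the gradients of two pieces can be far apart.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:level}--\ref{ass:radii}, there is a constant $C$ such that every run of Algorithm~\ref{alg:pdca} from $x^0$ satisfies
\[
\zeta(x^k)+\frac\sigma4\sum_{l<k}\|x^{l+1}-x^l\|^2\le C(1+S_k)\qquad\forall k\ge0.
\]
In particular, if $\sum_kk^2\alpha_k^2<\infty$, then every run is bounded and has square-summable steps.
\end{theorem}
\begin{proof}
Let $d_l:=\|x^{l+1}-x^l\|$ and $E_k:=\sum_{l<k}d_l^2$. Hardy's inequality \cite[Thm.~326]{hlp} states that $\sum_{l<k}\big(\frac1{l+1}\sum_{j\le l}d_j\big)^2\le4E_k$. Since $\|x^l\|\le\|x^0\|+\sum_{j\le l}d_j$, the Cauchy--Schwarz inequality yields
\[
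\sum_{l<k}\alpha_l(1+\|x^l\|)\le2\sqrt{S_k}\big(1+\|x^0\|+\sqrt{E_k}\big).
\]
Sum Lemma~\ref{lem:step} over $l<k$ and use $2C_0\sqrt{S_kE_k}\le\frac\sigma4E_k+\frac{4C_0^2}\sigma S_k$. The last statement follows from Assumption~\ref{ass:level}.
\end{proof}

This bound allows adversarial directions. Uniformly random directions attain it.

\begin{theorem}\label{thm:escape}
Let the radii be regular with $\sum_kk^2\alpha_k^2=\infty$, and let $\sigma>0$ and $\delta\in(0,1)$. There are a two-piece instance in $\mb R^2$, with
\[
\psi(t,u)=\tfrac{99\sigma}2\max\{(t+u)^2,(t-u)^2\},
\]
and constants $c,C>0$ such that, with probability at least $1-\delta$,
\[
\|x^k\|\to\infty\qquad\text{and}\qquad\zeta(x^k)\ge cS_k-C\quad\forall k\ge0.
\]
\end{theorem}
\begin{proof}
\emph{Construction.} Take $a_j$ from Lemma~\ref{lem:smooth} with $\epsilon=10^{-3}$, and $K=K(2,0,\delta)$ from Lemma~\ref{lem:progress}. Choose $\kappa>0$ with $10\kappa^2a_j\le\alpha_{K(j+1)}$ for all $j$. For a large $\tau_0$, define
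\begin{gather*}
\tau_{j+1}:=\tau_j+\kappa\sqrt{a_j},\qquad t_j:=\tau_j^2,\qquad \ell_j:=t_{j+1}-t_j=\kappa\sqrt{a_j}(\tau_j+\tau_{j+1}),\\
u_j:=\frac{\ell_j^2(p_-(j)-p_+(j))}{2\theta t_j},\qquad H_j:=\frac1{200}\sum_{i<j}\ell_i^2.
\end{gather*}
Apply \eqref{eq:instance} to the sites $z_j:=(t_j,u_j)$, with $q(t,u):=\theta tu$ and $f_s(z_j):=H_j+\ell_j^2p_s(j)$. The definition of $u_j$ gives $f_--f_+=2q$. Start at $x^0=z_0$.

As $\tau_0\to\infty$, we have $\tau_{j+1}/\tau_j\to1$ uniformly in $j$. Also $\ell_j\ge2\kappa\tau_0\sqrt{a_j}$ and $\alpha_j\asymp a_j$. We can therefore fix $\tau_0$ so that $t_0>\alpha_0$ and, for all $j$,
\begin{equation}\label{eq:planar}
\Big|\frac{\ell_{j+1}^2}{\ell_j^2}-1\Big|\le\frac1{1000},\quad |u_j|\le5\kappa^2a_j,\quad |u_j|+|u_{j+1}|\le\frac{\ell_j}{1000},\quad \alpha_j\le\frac{\ell_j}{800}.
\end{equation}
Since $\tau_{j+1}\ge\kappa(j+1)\sqrt{a_j}$, we have $\ell_j\ge\kappa^2(j+1)a_j$. Thus $H_j\ge c'S_j\to\infty$ for some $c'>0$, and $t_j\to\infty$.

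\emph{Level sets.} Fix $x=(t,u)$ and a sign $s$. At $z_j$, the function $\Phi$ exceeds the tangent plane of $\psi_s$ at $x$ by $M[f_s(z_j)+\frac\theta2(t_j-t+s(u_j-u))^2]$. Raising that plane by the infimum of these numbers gives an affine minorant of $\Phi$. Hence
\[
\zeta(x)\ge M\inf_{j,s}\Big\{H_j+\frac\theta2\big(t_j-t+s(u_j-u)\big)^2\Big\}.
\]
The coordinate $u$ is bounded on $\dom\phi$ and $H_j\to\infty$, so Assumption~\ref{ass:level} holds. On the closure of $\dom\phi$ we have $t\ge t_0$, so $\nabla q\ne0$ there. We thus have a two-piece instance.

\emph{Transitions.} By \eqref{eq:planar}, every chord between two sites has slope at most $10^{-3}$ in absolute value. Consequently \eqref{eq:track} holds for $w_j=z_j$ in the norm $\|\cdot\|_s$. Moreover, $\|z_i-z_j\|_s^2\ge0.99\|z_i-z_j\|^2$ for all $i,j$, and $\|z_i-z_j\|_s^2\ge3.5\,\ell_j^2$ for $|i-j|\ge2$.

Let $N=N_s(j)$. We have $Q_s(z_j,z_i)=H_i+R_s(j,i)$ and $|H_i-H_N|\le\frac1{200}(t_i-t_N)^2$. Lemma~\ref{lem:ratchet} with $\rho=0$ gives
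\[
Q_s(z_j,z_i)-Q_s(z_j,z_N)\ge\Big(\frac{0.99}{50}-\frac1{200}\Big)\|z_i-z_N\|^2.
\]
So \eqref{eq:margin} holds with $a=z_j$ and $b=z_N$, and $\sep(z_N)\ge\ell_j/2$. If $x^k=z_j$ with $j\le k$, then $\alpha_k\le\alpha_j\le\ell_j/800$, and Lemma~\ref{lem:real} applies. By induction, $x^k=z_{J_k}$ for all $k$, where $J_k\le k$ and $J_{k+1}=N_{i_k}(J_k)$.

\emph{Progress.} The first coordinate of $\hat x^k$ is positive. Hence $i_k$ is the sign of $u_{J_k}+\alpha_k\xi^k_2$ whenever this number is nonzero. If $k\le K(J_k+1)$, then $|u_{J_k}|\le\alpha_k/2$ by the choice of $\kappa$. Lemma~\ref{lem:progress} therefore applies with $\nu=(0,1)$ and no idle iterations.

On the resulting event, $\|x^k\|\ge t_{J_k}\to\infty$, and Lemma~\ref{lem:real} gives $\zeta(x^k)\ge MH_{J_k}\ge Mc'S_{J_k}$. Monotonicity of the radii implies $S_{mj}\le m^3S_j$ for all positive integers $m,j$. Thus $S_k\le K^3S_{J_k+1}\le K^3(8S_{J_k}+S_1)$, which proves the lower bound.
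\end{proof}

\begin{remark}
For $\alpha_k=(k+1)^{-\gamma}$, the worst-case growth of $\zeta(x^k)$ has order $k^{3-2\gamma}$ when $1/2<\gamma<3/2$, and order $\log k$ when $\gamma=3/2$. In particular, even summable radii do not guarantee boundedness.
\end{remark}

\section{Stationarity of Cluster Points}\label{sec:stat}
\subsection{Two sufficient conditions}

\begin{theorem}\label{thm:stat}
Let Assumptions~\ref{ass:level}--\ref{ass:radii} hold, together with one of the following:
\begin{itemize}
\item[(a)] $\sum_k\alpha_k<\infty$;
\item[(b)] the set of values of $\zeta$ at critical points has empty interior.
\end{itemize}
Then every run either satisfies $\|x^k\|\to\infty$, or is bounded and has only critical cluster points. Almost surely, every admissible cluster point is d-stationary. Condition (b) holds if $\phi$ and $\psi$ are semialgebraic.
\end{theorem}
\begin{proof}
We begin with an observation. Suppose that $x^k\to\bar x$ and $x^{k+1}\to\bar x$ along a subsequence, on which we may take $i_k=i$ constant. The vectors $g^k-\sigma(x^{k+1}-\hat x^k)\in\partial\phi(x^{k+1})$ tend to $\nabla\psi_i(\bar x)\in\partial\psi(\bar x)$, so $\bar x$ is critical. The subgradient inequality and lower semicontinuity also give $\zeta(x^{k+1})\to\zeta(\bar x)$.

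Consider a run with a bounded subsequence. Along it, $x^{k+1}$ is bounded by continuity of $T$. Comparison with $x^0$ in the subproblem then bounds $\phi(x^{k+1})$ from above. So $\underline\zeta:=\liminf_k\zeta(x^k)$ is finite. We claim that $\zeta(x^k)\to\underline\zeta$.

In case (a), let $r$ bound $\|x\|$ on $\{\zeta\le\underline\zeta+2\}$. Choose $k_0$ with $\zeta(x^{k_0})\le\underline\zeta+1$ and $C_0(1+r)\sum_{k\ge k_0}\alpha_k\le1$. By Lemma~\ref{lem:step} and induction, the run stays in this level set from time $k_0$ on. The increases of $\zeta(x^k)$ are then summable, and the claim follows.

In case (b), suppose that the claim fails. Choose a noncritical value $c$ strictly between $\underline\zeta$ and $\limsup_k\zeta(x^k)$. Then $\zeta(x^k)\le c<\zeta(x^{k+1})$ for infinitely many $k$. These $x^k$ are bounded, and Lemma~\ref{lem:step} gives $x^{k+1}-x^k\to0$ and $\zeta(x^{k+1})\to c$ along them. By the observation, $c$ is a critical value, a contradiction.

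In both cases the run is bounded, and Lemma~\ref{lem:step} gives $x^{k+1}-x^k\to0$. All cluster points are therefore critical.

Next, let $E_k^\epsilon$ be the event that $\mc M(\hat x^k)$ is a singleton and $\|x^{k+1}-x^k\|>\epsilon$. Its conditional probability given $\mc F_k$ is the measure of a set of directions determined by $x^k$ and $\alpha_k$. By the conditional Borel--Cantelli lemma, almost surely the following holds for all rational $\epsilon>0$: if $E_k^\epsilon$ occurs finitely often, then $\sum_k\mb P(E_k^\epsilon\mid\mc F_k)<\infty$.

Fix such a run, and suppose that an admissible cluster point $x^*$ is not d-stationary. Since $x^*$ is critical, $|\mc M(x^*)|\ge2$. Choose $i\in\mc M(x^*)$ and a rational $\epsilon>0$ with $\|T(x^*,\nabla\psi_i(x^*))-x^*\|>\epsilon$. Along a subsequence, $\|x^k-x^*\|\le C\alpha_k$ with $CD_i<\beta_i$. The set
\[
U:=\{\xi\in\mb S^{n-1}\mid \langle a_{ij},\xi\rangle>(\beta_i+CD_i)/2\ \ \forall j\in\mc M(x^*)\setminus\{i\}\}
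\]
is nonempty and open. For $\xi^k\in U$ and these $j$, we have $\psi_i(\hat x^k)-\psi_j(\hat x^k)\ge\alpha_k(\beta_i-CD_i)/2-O(\alpha_k^2)$. Pieces inactive at $x^*$ are inactive nearby. By continuity of $T$, it follows that $\mb P(E_k^\epsilon\mid\mc F_k)\ge\mb P(\xi^0\in U)>0$ for all large $k$ in the subsequence. This contradicts $x^{k+1}-x^k\to0$.

Finally, for semialgebraic data, the critical set is a finite union of connected $C^1$ manifolds on which $\phi$ and $\psi$ restrict to $C^1$ functions. A common subgradient determines the tangential derivatives of both functions. So $\zeta$ is constant on each manifold, and (b) holds.
\end{proof}

\subsection{A noncritical cluster point}
We now build an instance on which the iterates climb a fixed height by the ratchet, slide back down, and repeat this on ever finer scales. In view of Theorem~\ref{thm:stat}(b), there must be an interval of critical values. We obtain it from a snowflake curve.

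\begin{lemma}[A closed snowflake]\label{lem:snow}
There are a $1$-periodic map $\Gamma:\mb R\to\mb C^2$ with $\Gamma(0)=0$ and constants $c_\Gamma,C_\Gamma>0$ such that
\[
c_\Gamma\dist(h-h',\mb Z)\le\|\Gamma(h)-\Gamma(h')\|^2\le C_\Gamma\dist(h-h',\mb Z)\qquad\forall h,h'.
\]
\end{lemma}
\begin{proof}
Let the two components of $\Gamma(h)$ be the sums of $3^{-r}(e^{2\pi\ii9^rh}-1)$ over even and over odd $r\ge0$. Suppose that $\Delta:=2\pi\dist(h-h',\mb Z)>0$, and choose $r\ge0$ with $\vartheta:=9^r\Delta\in[\frac12,\frac92)$. Between $h$ and $h'$, term $l$ changes by
\[
2\cdot3^{-l}|\sin(9^l\Delta/2)|\le\min\{2\cdot3^{-l},3^l\Delta\}.
\]
The sum of all changes is at most $3^{-r}(3+\vartheta/2)\le6\cdot3^{-r}$. The component containing term $r$ changes by at least $3^{-r}[2\sin(\vartheta/2)-(2+\vartheta)/8]$. The bracket is concave on $[\frac12,\frac92]$ and exceeds $1/6$ at both ends. Since $9^{-r}=\Delta/\vartheta$, the lemma follows.
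\end{proof}

Work in $\mb R^6=\mb C^2\times\mb R^2$, and call the last two coordinates $t$ and $u$. For $0<\eta\le1/4$, put $\lambda:=1-\eta$ and $\bar\lambda:=1-2\eta$. Define a curve, a \emph{slide} and a height function by
\begin{gather*}
\tG(h):=(\Gamma(h),h,0)\quad(0\le h\le1),\qquad c_i:=\Big(0,\ 1-\frac{\lambda^i+\bar\lambda^i}2,\ \frac{\lambda^i-\bar\lambda^i}2\Big)\quad(i\ge0),\\
G:=-\frac\eta4(1-t+u)^2-\frac\eta2(1-t-u)^2.
\end{gather*}
Direct computation gives $c_0=\tG(0)$, $c_{i+1}=c_i+\nabla G(c_i)$, and
\begin{equation}\label{eq:slide}
\|c_i-\tG(1)\|\le\lambda^i,\qquad \|c_i-c_{l}\|\ge\tfrac\eta2\lambda^i\ \ (l\ne i),\qquad u(c_i)\ge\tfrac\eta2\lambda^i\ \ (i\ge1).
\end{equation}
Let $Y:=\tG([0,1])\cup\{c_i\mid i\ge0\}$, and note that $u\ge0$ on $Y$. A \emph{link} is a pair $(\bar y,y')$ of the form $(c_{i+1},c_i)$ or $(\tG(h),\tG(h))$. The next lemma says that a proximal step for $G$ on $Y$ moves down the slide but fixes every point of the curve.

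\begin{lemma}[Margin of a link]\label{lem:link}
If $\eta$ is small enough, then every link $(\bar y,y')$ satisfies
\[
G(y)+\tfrac12\|y-\bar y\|^2\ge G(y')+\tfrac12\|y'-\bar y\|^2+\tfrac14\|y-y'\|^2\qquad\forall y\in Y.
\]
\end{lemma}
\begin{proof}
For the link $(c_{i+1},c_i)$, the left side is a quadratic in $y$ with Hessian at least $(1-2\eta)I$, and its gradient vanishes at $c_i$.

For the other links we need $G(\tG(h))-G(y)\le\frac14\|y-\tG(h)\|^2$. It suffices to bound the left side by $C\eta\|y-\tG(h)\|^2$ with $C$ independent of $\eta$. Note that $G(\tG(h))=-\frac{3\eta}4(1-h)^2$.
\begin{itemize}
\item If $y=\tG(h')$, the left side is at most $\frac{3\eta}2|h-h'|$, and $\|y-\tG(h)\|^2\ge\min\{c_\Gamma,\frac12\}|h-h'|$.
\item If $y=c_i$ and $h\le\frac12$, the left side is at most $\frac{3\eta}2h$ because $G(c_i)\ge G(c_0)$. Also $\|y-\tG(h)\|^2\ge\|\Gamma(h)\|^2\ge c_\Gamma h$.
\item If $y=c_i$ and $h>\frac12$, the left side is at most
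\[
-G(c_i)\le\eta\|c_i-\tG(1)\|^2\le2\eta\big(\|y-\tG(h)\|^2+(1-h)^2\big).
\]
Also $\|y-\tG(h)\|^2\ge c_\Gamma(1-h)$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:cycle}
Let the radii be regular with $\sum_k\alpha_k^2<\infty=\sum_k\alpha_k$, and let $\sigma>0$ and $\delta\in(0,1)$. There are a two-piece instance in $\mb R^9$, with bounded domain and
\[
\psi(x)=\tfrac{99\sigma}2\|x\|^2+|\langle v,x\rangle|\quad\text{for some }v\ne0,
\]
and a noncritical point $x^*$ with exactly one active piece, such that the following holds with probability at least $1-\delta$. The point $x^*$ is a cluster point of $\{x^k\}$, the steps $x^{k+1}-x^k$ do not tend to zero, and $\zeta(x^k)$ does not converge.
\end{theorem}
\begin{proof}
It suffices to construct an instance for the radii $\chi\alpha_k$, with any convenient $\chi>0$. Indeed, replacing $\phi$ and $\psi_\pm$ by $\chi^{-2}\phi(\chi\,\cdot)$ and $\chi^{-2}\psi_\pm(\chi\,\cdot)$ divides the radii and the iterates by $\chi$, and preserves the form of $\psi$.

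\emph{Step 1: constants and scales.} Fix $\eta$ as in Lemma~\ref{lem:link}. Choose $\kappa>0$ with $(\sqrt{2C_\Gamma+2}+1)\sqrt\kappa\le1/1600$, and put $\omega:=\eta\sqrt\kappa/1600$. Choose an integer $m\ge\max\{60,1024/(c_\Gamma\kappa)\}$. Let $\epsilon\le\omega^2$ be small, as specified in Step 3. Take $a_j$ from Lemma~\ref{lem:smooth} and set
\[
\ell_j:=(j+1+1/a_j)^{-1/2}.
\]
Then $\ell_0^2\le\epsilon$, $\ell_j^2\le(1+2\epsilon)\ell_{j+1}^2$ and $\ell_{j+1}^{-2}\ge\ell_j^{-2}+1$. Clearly $\ell_j^2=O(\alpha_j)$. Since $(j+1)\alpha_j^2\le\sum_k\alpha_k^2$, we also have $\alpha_j=O(\ell_j)$. Finally, $2^r\ell_{2^r}^2\asymp\min\{1,2^r\alpha_{2^r}\}$, so $\sum_j\ell_j^2=\infty$ by Cauchy condensation.

\emph{Step 2: laps.} Let $j_0:=0$, and let $j_{r+1}$ be the least multiple of four above $j_r$ for which
\[
\Sigma_r:=\sum_{l=j_r}^{j_{r+1}-2}\ell_l^2\ge1/\kappa.
\]
Then $\Sigma_r\le2/\kappa$. Define $h_0:=0$ and
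\[
h_{l+1}-h_l:=\begin{cases}\ell_l^2/\Sigma_r,&j_r\le l\le j_{r+1}-2,\\0,&l=j_{r+1}-1.\end{cases}
\]
Thus $h_{j_r-1}=h_{j_r}=r$ for $r\ge1$, and each nonzero increment lies in $[\kappa\ell_l^2/2,\kappa\ell_l^2]$. For $r\ge1$, let $I_r\ge1$ be the least integer with $\lambda^{I_r}\le\sqrt\kappa\,\ell_{j_r}$. Put $Y_0:=\{c_0\}$ and
\begin{gather*}
Y_j:=\{\tG(h_j-r)\}\qquad(r\ge0,\ j_r<j\le j_{r+1}-2),\\
Y_{j_r-1}:=\{c_{I_r+1}\},\qquad Y_{j_r}:=\{c_0,\ldots,c_{I_r}\}\qquad(r\ge1).
\end{gather*}
Every point of $Y_j$ has $\mb C^2$-component $\Gamma(h_j)$.

\emph{Step 3: a spiral carrying the ratchet.} For a parameter $\Lambda\ge1$, chosen last, put
\[
w_j:=\Big(\frac{\ell_je^{2\pi\ii j/m}}{2\sin(\pi/m)},\ o_j\Big)\in\mb C\times\mb R,\qquad o_j:=\frac{\ell_j^2(p_-(j)-p_+(j))}{2\Lambda}.
\]
Note that $|o_j|\le\ell_j^2/\Lambda\le\sqrt\epsilon\,\ell_j$. As $\epsilon\to0$,
\[
\frac{\|w_i-w_j\|}{\ell_j}\to\frac{\sin(\pi|i-j|/m)}{\sin(\pi/m)}\quad\text{uniformly for }|i-j|\le m/2\text{ and }\Lambda\ge1.
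\]
The limit is $1$ for $|i-j|=1$, and at least $2\cos(\pi/m)$ for $2\le|i-j|\le m/2$. Fix $\epsilon$ so small that \eqref{eq:track} holds and $\|w_i-w_j\|^2\ge3.5\,\ell_j^2$ for $2\le|i-j|\le m/2$.

Distant indices are also separated:
\begin{equation}\label{eq:far}
j-i\ge m/4\quad\Longrightarrow\quad\max\{\|w_i-w_j\|,\ \|\Gamma(h_i)-\Gamma(h_j)\|\}\ge4\ell_i\ge4\ell_j.
\end{equation}
If $\ell_j\le\ell_i/2$, this follows by comparing the moduli of the $\mb C$-components, since $1/(2\sin(\pi/m))\ge8$. Otherwise $j-i\le\ell_j^{-2}-\ell_i^{-2}\le3\ell_i^{-2}$, so $h_j-h_i\le3\kappa\le1/2$. At least $m/8$ of the increments between $i$ and $j$ are nonzero, and each of these is at least $\kappa\ell_i^2/8$. Lemma~\ref{lem:snow} gives $\|\Gamma(h_i)-\Gamma(h_j)\|^2\ge c_\Gamma\kappa m\ell_i^2/64\ge16\ell_i^2$, proving \eqref{eq:far}.

It follows that
\begin{equation}\label{eq:sep}
\|w_i-w_j\|^2+\tfrac12\|y-y'\|^2\ge3.5\,\ell_j^2\quad\text{if }|i-j|\ge2,\ |N-j|\le1,\ y\in Y_i,\ y'\in Y_N.
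\end{equation}
Only the case $|i-j|>m/2$ remains to be checked. There, \eqref{eq:far} applied to $i$ and $N$ gives $\|y-y'\|\ge4\ell_N$ or $\|w_i-w_j\|\ge4\ell_N-\|w_N-w_j\|\ge2\ell_j$.

\emph{Step 4: the instance.} The sites of \emph{index} $j$ are the points $(y,w_j)\in\mb R^9$ with $y\in Y_j$. By \eqref{eq:track} and \eqref{eq:sep}, a site of index $j$ is at distance at least $0.99\,\ell_j$ from all sites of other indices. Writing $o$ for the last coordinate, apply \eqref{eq:instance} with
\[
q:=\Lambda(u+o),\qquad f_s(y,w_j):=G(y)+\ell_j^2p_s(j)+(1-s)\Lambda u(y).
\]
Then $f_--f_+=2q$, $B=0$ and $Z$ is bounded. With $x^0:=(c_0,w_0)$, this is a two-piece instance.

Let $(\bar y,y')$ be a link with $y'\in Y_N$, where $N=N_s(j)$, and assume that $s=+$ or $u(y')=0$. Put $a:=(\bar y,w_j)$ and $b:=(y',w_N)$. For any site $z=(y,w_i)$, Lemma~\ref{lem:link} and $u(y)\ge0$ give
\[
Q_s(a,z)-Q_s(a,b)\ge\tfrac14\|y-y'\|^2+R_s(j,i)-R_s(j,N).
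\]
By \eqref{eq:sep}, Lemma~\ref{lem:ratchet} applies with $\rho^2=\frac12\|y-y'\|^2$. Hence $a$, $b$ and $s$ satisfy \eqref{eq:margin}.

\emph{Step 5: transitions.} Let $x=(y,w_j)$ be a site and let $\|\hat x-x\|\le\omega\ell_j$. We use Step 4 and Lemma~\ref{lem:real} to find the next iterate.

(A) Suppose that $y=c_i$ with $i\ge1$. Then $j\in\{j_r-1,j_r\}$ and $i\le I_r+1$ for some $r$. So $\lambda^i\ge\lambda^2\sqrt\kappa\,\ell_{j_r}\ge\frac12\sqrt\kappa\,\ell_j$, and \eqref{eq:slide} gives $u(y)\ge400\,\omega\ell_j$. As $|o_j|\le\omega\ell_j$, we get $q(\hat x)>0$. The selected sign is therefore $+$, and $N_+(j)=j_r$. Use the link $(c_i,c_{i-1})$. Here $a=x$, and $\sep(b)\ge400\,\omega\ell_j$ by \eqref{eq:slide}. The next iterate is $(c_{i-1},w_{j_r})$.

(B) Otherwise, $y=\tG(h_j-r)$ with $j_r\le j\le j_{r+1}-2$. Let $s$ be the selected sign, so that $N=N_s(j)\in[j_r,j_{r+1}-1]$. If $N\le j_{r+1}-2$, use the link with $\bar y=y'=\tG(h_N-r)$. If $N=j_{r+1}-1$, then $s=+$ and $h_N-r=1$, and we use the link $(c_{I_{r+1}+2},c_{I_{r+1}+1})$. In both cases, Lemma~\ref{lem:snow} and \eqref{eq:slide} give
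\[
\|x-a\|\le\|\tG(h_j-r)-\tG(h_N-r)\|+\sqrt\kappa\,\ell_j\le\big(\sqrt{2C_\Gamma+2}+1\big)\sqrt\kappa\,\ell_j.
\]
Hence $\|\hat x-a\|\le\ell_j/800$. Another site can have the same index as $b$ only if $y'=c_0$, and its distance from $b$ is then at least $\eta/2\ge\ell_0$. Thus $\sep(b)\ge\ell_j/2$, and the next iterate is $(y',w_N)$.

Choose $\chi$ with $\chi\alpha_j\le\omega\ell_j$ for all $j$. By induction and monotonicity of the radii, every $x^k$ is a site, its index satisfies $J_k\le k$, and $J_{k+1}=N_{i_k}(J_k)$.

\emph{Step 6: progress.} Call the iterations of type (A) idle. The $r$th slide takes $I_r+1$ iterations and, by (P2), is traversed at most once. We have $r=h_{j_r}\le\kappa\sum_{l<j_r}\frac1{l+1}=O(\log j_r)$. Also $I_r=O(\log j_r)$, because $1/\ell_j$ grows at most polynomially. The number of idle iterations before time $k$ is therefore at most
\[
\sum_{r\ge1:\ j_r\le J_k}(I_r+1)\le D(J_k+1),
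\]
for a constant $D$ independent of $\Lambda$.

Let $K=K(9,D,\delta)$. Since $\ell_j^2=O(\alpha_{K(j+1)})$, we can choose $\Lambda$ with $|o_j|\le\frac12\chi\alpha_{K(j+1)}$ for all $j$. With $\nu:=\nabla q/\|\nabla q\|$, an iteration of type (B) has
\[
q(\hat x^k)/\Lambda=o_{J_k}+\sqrt2\,\chi\alpha_k\langle\nu,\xi^k\rangle.
\]
So the hypotheses of Lemma~\ref{lem:progress} hold, and $J_k\to\infty$ with probability at least $1-\delta$.

On this event, for every $r\ge1$ there is a time $k$ with $x^k=(c_1,w_{j_r})$ and $x^{k+1}=(c_0,w_{j_r})$. By Lemma~\ref{lem:real}, the objective values at these points are $MG(c_1)>MG(c_0)$. Since $w_j\to0$, the point $x^*:=(c_1,0)$ is a cluster point. Only $\psi_+$ is active there, because $q(x^*)>0$. Continuity of $T$ gives $T(x^*,\nabla\psi_+(x^*))=(c_0,0)\ne x^*$, so $x^*$ is not critical.
\end{proof}

\section{Convergence of the Entire Sequence}\label{sec:rot}
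Theorem~\ref{thm:stat} rules out noncritical cluster points for semialgebraic data. The first-order bias is still present for such data, and it can act along the set of minimizers. On $\mb C^2=\mb R^4$, let $\phi$ be the indicator function of the disc $\{(z,0)\mid|z|\le1\}$, and let
\begin{equation}\label{eq:rot}
\psi_1(z,w):=\frac\sigma2\big(|z+w|^2-1\big),\qquad\psi_2(z,w):=\sigma\big(|z+\ii w|^2-1\big).
\end{equation}
With $x^0=(1,0)$, this is a two-piece instance. On the disc we have $\zeta=\frac\sigma2(1-|z|^2)$, so the minimizers form the unit circle. The instance does not depend on the radii, and the radii need not be regular.

\begin{theorem}\label{thm:rot}
Let $0<\alpha_k\le1/4$ and $\sum_k\alpha_k^2<\infty$. On the instance \eqref{eq:rot}, we have $x^k=(e^{\ii\vartheta_k},0)$, where $\vartheta_{k+1}-\vartheta_k\to0$ and
\[
\vartheta_k-\frac2{9\sqrt6\,\pi}\sum_{l<k}\alpha_l\quad\text{converges almost surely}.
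\]
Hence, almost surely, $\{x^k\}$ converges if $\sum_k\alpha_k<\infty$, and has the whole circle as its cluster set otherwise.
\end{theorem}
\begin{proof}
Suppose that $x^k=(z,0)$ with $|z|=1$. Write $\xi^k=z\cdot(X_1+\ii X_2,\,X_3+\ii X_4)$ and $\hat x^k=(\hat z,\hat w)$. Given $\mc F_k$, the vector $X$ is uniform on $\mb S^3$.

The point $x^{k+1}$ is the projection of $\hat x^k+g^k/\sigma$ onto the disc. The first component of $\hat x^k+g^k/\sigma$ is $2(\hat z+\frac12\hat w)$ if $i_k=1$, and $3(\hat z+\frac23\ii\hat w)$ if $i_k=2$. Its modulus is at least $2(1-\sqrt2\alpha_k)>1$. So $x^{k+1}$ lies on the circle, and
\[
\vartheta_{k+1}-\vartheta_k=\alpha_k\Big[X_2+\tfrac12X_4+\big(\tfrac23X_3-\tfrac12X_4\big)\mathbf 1_{\{i_k=2\}}\Big]+O(\alpha_k^2).
\]
Moreover,
\[
\psi_2(\hat x^k)-\psi_1(\hat x^k)=\sigma\alpha_k\big[X_1-X_3-2X_4+O(\alpha_k)\big].
\]
The implied constants are absolute. Let $\nu:=(1,0,-1,-2)/\sqrt6$. The variable $\langle\nu,X\rangle$ has the bounded density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. Hence $\{i_k=2\}$ and $\{\langle\nu,X\rangle>0\}$ differ by an event of conditional probability $O(\alpha_k)$. By symmetry, $\mb E[X\mathbf 1_{\{\langle\nu,X\rangle>0\}}]=\frac2{3\pi}\nu$. Therefore
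\[
\mb E[\vartheta_{k+1}-\vartheta_k\mid\mc F_k]=\frac2{3\pi}\cdot\frac{-\frac23+1}{\sqrt6}\,\alpha_k+O(\alpha_k^2)=\frac{2\alpha_k}{9\sqrt6\,\pi}+O(\alpha_k^2).
\]
The error terms are summable. The centered increments are $O(\alpha_k)$, so their partial sums form an $L^2$-bounded martingale, which converges almost surely. If $\sum_k\alpha_k=\infty$, then $\vartheta_k\to\infty$ with vanishing increments, so every point of the circle is a cluster point.
\end{proof}

\section{Conclusion}\label{sec:con}
For regular square-summable radii, the perturbed DCA has almost surely bounded iterates on all problems satisfying Assumptions~\ref{ass:level} and \ref{ass:smooth} exactly when $\sum_kk^2\alpha_k^2<\infty$. Its admissible cluster points are almost surely d-stationary on all such problems exactly when $\sum_k\alpha_k<\infty$. The same conditions give boundedness and criticality, respectively, for adversarial directions. In the worst case, therefore, centering the perturbations does not relax either condition.

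The lower bounds in Theorems~\ref{thm:escape} and \ref{thm:cycle} use extended-valued functions $\phi$ built from infinitely many sites adapted to the radii. We have not determined the exact conditions for irregular radii, nor whether the iterates can tend to infinity on a semialgebraic problem under Assumptions~\ref{ass:level}--\ref{ass:radii}.

\end{document}
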